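# The Worst-Case Loss of Greedy Parameter Selection for the χ² Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lebanon and Sminchisescu approximate the $\chi^2$ kernel by a rational series whose parameters are fitted to the input distribution by a greedy rule. We determine how much this approximation can be improved in one input dimension, measured in the weighted maximum error that the rule itself uses. The worst-case ratio between the greedy error with $N$ terms and the error of the best $N$-dimensional feature map is $\Theta((3/2)^N)$. With $s$ extra terms, the worst-case ratio to the best $N$-dimensional orthogonal projection is $(3/2)^{N/(s+1)}$, up to a polynomial in $1+N/(s+1)$. In particular, on every input distribution, $\lceil(1+\varepsilon)N\rceil$ greedy terms match the best $N$ parameters up to a factor that depends only on $\varepsilon$. The corresponding trade-off is false for general kernels.

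## 1 Introduction

Histograms are often compared by summing the $\chi^2$ kernel $\kappa(x,y)=2xy/(x+y)$ over their entries. Linear learning algorithms can use this comparison once $\kappa$ is replaced by an inner product of short feature vectors. The *direct approximation* of Li, Lebanon and Sminchisescu [1] provides such vectors. It has one parameter $k_j>0$ per feature, and its error is governed by the product $\prod_j\rho(x,k_j)$, where

$$\rho(x,y)=\frac{|x-y|}{x+y}.$$

Algorithm 1 of [1] weights this product according to the input distribution and repeatedly places the next parameter at the highest peak. The rule is offered there as a way to reach an optimal convergence rate, and it is supported by experiments. We ask how much a better rule, or a different feature map, could gain on the same distribution.

Let $G_n$ be the height of the highest peak after $n$ greedy steps. Let $d_N$ be the smallest error, in the same measure, of any $N$-dimensional orthogonal projection of the exact features. No choice of $N$ parameters has error below $d_N$. Our main result is that, for all $N\ge1$ and $s\ge0$,

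$$\frac12\Big(\frac32\Big)^{\lfloor N/(s+1)\rfloor}\le\ \sup\frac{G_{N+s}}{d_N}\ \le C\nu^{5/2}\Big(\frac32\Big)^{\nu},\qquad \nu=1+\frac N{s+1}. \tag{1}$$

The supremum is over all input distributions and $C$ is an absolute constant. For $s=0$ the right side can be replaced by $2\sqrt2\,(3/2)^N$, and the bound then holds against all $N$-dimensional feature maps.

The right inequality is the main contribution. It is a lower bound on the error of every competing projection, and it needs no smoothness of the distribution and no separation of the data values. The left inequality shows that the exponential factor is exact, even if the competitor may only change the parameters of the series. Thus the loss is bounded for all distributions exactly when $s+1=\Omega(N)$. It is polynomial in $N$ exactly when $s+1=\Omega(N/\log N)$.

Section 2 reviews earlier work and Section 3 defines the error measures. Section 4 constructs the bad distributions. Section 5 proves the matching bound without extra terms, Section 6 treats extra terms, and Section 7 concludes.

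## 2 Related Work

Vedaldi and Zisserman [2] obtain features for the $\chi^2$ kernel by sampling its spectrum, and Chum [3] optimizes such features by linear programming. Up to diagonal scaling, $\kappa$ is the Cauchy kernel, whose low-rank approximation is closely tied to Zolotarev numbers [4], [5]. These works do not analyze the greedy rule. In matrix terms the rule is Cholesky factorization with complete pivoting on a positive definite Cauchy matrix, as used in the accurate algorithms of [6], [7].

The rule is also an instance of the reduced basis greedy algorithm in a Hilbert space. For that algorithm Binev et al. [8] proved $G_N=O(2^N)\,d_N$, and the base $2$ is sharp in general. DeVore, Petrova and Wojtaszczyk [9] proved $G_{2N}\le\sqrt{2d_N}$ for vectors in the unit ball. Gilles [10] gives rates for pivoted factorizations under decay assumptions. Neumayer and Ullrich [11] obtain a constant factor under constant oversampling for optimally selected points, which does not bound the greedy selection. To our knowledge, neither the base $3/2$ nor a constant-factor guarantee for the greedy rule on all inputs was known for this kernel.

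The closest technique is that of Andrievskii and Nazarov [12]; see also [13]. They bound the Lagrange polynomials of real Leja points by chaining the greedy inequalities along the sequence, and obtain the power $9/8$ of the ratio of diameter to separation. We take the chaining idea from them, and Lemma 3 is a counterpart of their estimate for $\rho$, with power $1$. The further ingredients here are a bound with the optimal base that is independent of separation (Lemma 2), and its extension to many points at once (Lemma 5).

## 3 The Direct Approximation and Its Relationship with Orthogonal Projection

Throughout, $C$ denotes an absolute constant that may change from line to line. Since $\rho(x,y)=\tanh(|\log x-\log y|/2)$, the function $\rho$ is a metric bounded by $1$.

An *input* is a set $X\subset(0,1]$ with a bounded weight $w:X\to(0,\infty)$. In [1], $X$ consists of the centers of the nonempty bins of a density estimate $h$, and $w(x)=xh(x)/(x+1)$. Every weight on a finite $X$ has this form up to a scalar, which does not affect ratios of errors. The error of a parameter vector is

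$$E(k_1,\dots,k_n)=\sup_{x\in X}\ w(x)\prod_{j=1}^n\rho(x,k_j). \tag{2}$$

The greedy rule takes for $k_{n+1}$ any maximizer in (2), and $G_n$ is the error of its first $n$ parameters. We assume that the maximizers exist, as they do for finite $X$.

The features $\mathbf c_x\in\mathbb R^n$ of [1] come from iterating the identity

$$\kappa(x,y)-\frac{\kappa(x,k)\kappa(k,y)}{\kappa(k,k)}=\frac{x-k}{x+k}\,\frac{y-k}{y+k}\,\kappa(x,y). \tag{3}$$

Let $\phi$ be an exact Hilbert space feature map for $\kappa$, and put $f_x=w(x)\phi(x)/\sqrt x$, so that $\|f_x\|=w(x)$. The left side of (3) is the inner product that remains after $\phi(k)$ is projected out. The right side shows that the residual vectors are isometric to rescaled copies of the original ones. Hence, for distinct parameters,

$$\operatorname{dist}\big(f_x,\operatorname{span}\{\phi(k_1),\dots,\phi(k_n)\}\big)=w(x)\prod_{j=1}^n\rho(x,k_j). \tag{4}$$

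By Cauchy–Schwarz, the square of (2) is the weighted uniform error of the kernel approximation:

$$E(k_1,\dots,k_n)^2=\|\kappa-\mathbf c_x^\top\mathbf c_y\|_w,\qquad \|F\|_w=\sup_{x,y\in X}\frac{w(x)w(y)}{\sqrt{xy}}\,|F(x,y)|.$$

The weight $w(x)=\sqrt x$ gives the ordinary uniform error on $X\times X$.

We use three benchmarks:

$$E_N=\inf_{k_1,\dots,k_N>0}E(k_1,\dots,k_N),\qquad d_N=\inf_{\dim V\le N}\ \sup_{x\in X}\operatorname{dist}(f_x,V),\qquad L_N=\inf_{\operatorname{rank}F\le N}\|\kappa-F\|_w^{1/2}.$$

They correspond to the best parameters, the best projection, and the best kernel of rank $N$. The last one covers every $N$-dimensional feature map. By continuity, $E_N$ can be computed over distinct parameters. So (4) and Cauchy–Schwarz give

$$L_N\le d_N\le E_N\le G_N.$$

## 4 An Input Distribution with Exponential Loss

We first build a cluster on which the first greedy choice is a poor one. Fix $n\ge0$ and a small $\Delta>0$. Put

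$$x_j=\exp\big(\Delta(-2)^j\big),\qquad \rho_{ij}=\rho(x_i,x_j),\qquad 0\le i,j\le n.$$

Since $|(-2)^m-1|\ge3$ for $m\ge1$, we have $\rho_{li}\ge\rho_{l,l+1}$ whenever $i>l$. Define

$$P_n=1,\qquad P_j=\frac{(1+\Delta)P_{j+1}}{\rho_{j,j+1}},\qquad w(x_j)=\frac{P_j}{\prod_{l<j}\rho_{lj}}.$$

Suppose $x_0,\dots,x_{j-1}$ have been selected. The weighted product in (2) equals $P_j$ at $x_j$. At $x_i$ with $i>j$ it equals

$$\frac{P_i}{\prod_{l=j}^{i-1}\rho_{li}}\le\frac{P_i}{\prod_{l=j}^{i-1}\rho_{l,l+1}}<P_j. \tag{5}$$

So the rule selects the points in order, and its error after $n$ steps is $1$.

The parameters $x_1,\dots,x_n$ instead have error

$$w(x_0)\prod_{i=1}^n\rho_{0i}=(1+\Delta)^n\prod_{i=1}^n\frac{\rho_{0i}}{\rho_{i-1,i}}\ \xrightarrow[\Delta\to0]{}\ \Big(\frac23\Big)^n\prod_{i=1}^n\Big(1-\big(-\tfrac12\big)^i\Big). \tag{6}$$

The last product is at most $3/2$, as one sees by pairing each even $i$ with $i+1$. We fix $\Delta$ so that the left side of (6) is at most $\frac74(2/3)^n$.

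One extra term repairs one such cluster, so we use $s+1$ of them.

**Theorem 1.** *For all $N\ge1$ and $s\ge0$ there is an input, consisting of $N+s+1$ points of a logarithmically spaced grid, on which every run of the greedy rule satisfies*

$$G_{N+s}\ge\frac12\Big(\frac32\Big)^{\lfloor N/(s+1)\rfloor}E_N>0.$$

*Proof.* Let $n=\lfloor N/(s+1)\rfloor$. Form groups from $s+1$ copies of the cluster and $N-(s+1)n$ copies of the single point $1$ with weight $1$. Multiply the points of the $c$-th group by $e^{-cT\Delta}$, where $T$ is a large integer, and keep their weights. All points then lie in $\{e^{-m\Delta}:m\ge1\}$.

As $T\to\infty$, distances within groups are unchanged and distances between groups tend to $1$. Because (5) is strict, for large $T$ the rule visits each cluster in its original order. The one point left after $N+s$ steps is the last of its group. Hence $G_{N+s}\ge7/8$ for large $T$.

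Now use as parameters all points except the $s+1$ copies of $x_0$. There are $N$ of them, and their error is at most $\frac74(2/3)^n$. Finally, $E_N\ge d_N>0$ because the $N+s+1$ vectors $f_x$ are independent by (4). ∎

## 5 A Matching Bound for All Feature Maps

Fix any input and any greedy run with $G_{N+s}>0$; when $G_{N+s}=0$ our theorems are trivial. Put

$$K=s+1,\qquad M=N+K,\qquad \nu=M/K.$$

The first $M$ greedy points are distinct, and we write $S=\{k_1,\dots,k_M\}$. Their peak heights are

$$P_j=w(k_j)\prod_{l<j}\rho(k_l,k_j)=G_{j-1}.$$

We scale $w$ so that $P_M=G_{N+s}=1$. For $z\in S$ and $Z\subset S$, define

$$r_z=\Big(w(z)\prod_{x\in S\setminus\{z\}}\rho(x,z)\Big)^{-1},\qquad \Psi(Z)=\prod_{z\in Z}r_z\prod_{\{y,z\}\subset Z}\rho(y,z),\qquad \Sigma=\sum_{|Z|=K}\Psi(Z),$$

where the second product in $\Psi$ is over unordered pairs of distinct points.

**Lemma 1.** $d_N\ge\Sigma^{-1/K}$ *and* $K^{1/4}L_N\ge\Sigma^{-1/K}$.

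*Proof.* By (4) and Gram–Schmidt, the parallelepiped spanned by the $f_x$ with $x\in Y\subset S$ has volume

$$\operatorname{vol}(Y)=\prod_{x\in Y}w(x)\prod_{\{x,y\}\subset Y}\rho(x,y).$$

Therefore $\Psi(Z)=\operatorname{vol}(S\setminus Z)/\operatorname{vol}(S)$.

Let $V$ have dimension at most $N$ and lie within distance $d$ of every $f_x$, $x\in S$. After projecting and enlarging $V$, we may assume it is an $N$-dimensional subspace of their span. Write the $f_x$ as columns in an orthonormal basis of the span whose first $K$ vectors are orthogonal to $V$. Laplace expansion along the first $K$ rows and Hadamard's inequality give

$$\operatorname{vol}(S)\le\sum_{|Z|=K}d^K\operatorname{vol}(S\setminus Z).$$

This proves the first claim.

For the second, let $\mathbf Q$ be the Gram matrix of these vectors and let $L>L_N$. There is a matrix $\mathbf D$ with entries bounded by $L^2$ such that $\mathbf Q-\mathbf D$ has rank at most $N$. So $\mathbf Q^{-1}\mathbf D$ fixes $K$ independent vectors. Their exterior product $\mathbf v\ne0$ satisfies

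$$\mathbf v=(\wedge^K\mathbf Q^{-1})(\wedge^K\mathbf D)\,\mathbf v,$$

where $\wedge^K$ denotes the matrix of $K\times K$ minors. The first factor is positive definite, with diagonal entries $\Psi(Z)^2$ by Jacobi's formula for complementary minors. Its entries are thus bounded by $\Psi(Z)\Psi(Z')$. The entries of the second factor are bounded by $(\sqrt K L^2)^K$, again by Hadamard's inequality. Taking $\ell_1$ norms gives $1\le\Sigma^2(\sqrt KL^2)^K$. ∎

### 5.1 Running the Greedy Rule Backwards

Fix $z=k_j$. If $j=M$ then $r_z=1$. Otherwise, give each later point the coordinate

$$t_i=\frac{k_i-z}{k_i+z}\in(-1,1)\setminus\{0\},\qquad i>j.$$

In this coordinate $z$ is the origin and $\rho$ becomes $\sigma(t,u)=|t-u|/(1-tu)$. Direct calculation gives

$$\begin{aligned}&\sigma(t,u)\le\max(|t|,|u|)&&\text{if }tu>0,\\ &|t|\le\sigma(t,u)\le|t|+|u|(1-t^2)&&\text{if }tu<0.\end{aligned} \tag{7}$$

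We insert the points in the reverse order $t_M,t_{M-1},\dots,t_{j+1}$. Just after $t_n$ is inserted, each $t_i$ with $i\ge n$ carries the *label*

$$A(t_i)=\frac{|t_i|\prod_{l=n}^{i-1}\sigma(t_l,t_i)}{P_i\prod_{l=n}^M|t_l|}.$$

The first point has label $1$ when it is inserted. Let $A$ and $A'$ be the labels before and after the insertion of a point $t$. For every point $u$ already present,

$$A'(u)=A(u)\frac{\sigma(t,u)}{|t|},\qquad A'(t)\le A(u)\frac{\sigma(t,u)}{|u|}. \tag{8}$$

The equality follows from the definition. For $t=t_{n-1}$ and $u=t_i$, the inequality reads

$$P_{n-1}\ge P_i\Big/\prod_{l=n-1}^{i-1}\rho(k_l,k_i),$$

which holds because the rule preferred $k_{n-1}$ to $k_i$. The same inequality with $n-1=j$ shows that

$$r_z\le\text{every label after the last insertion}. \tag{9}$$

It remains to keep some label small. When $t$ is close to $-u$, both expressions in (8) can be nearly $2A(u)$. The next lemma handles this case by keeping both points until a closer one arrives.

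**Lemma 2.** *Suppose that at some moment a point $u_0$ with $|u_0|\le\delta$ has label $A_0$. After any number of further insertions, some label is at most*

$$\sqrt2\,A_0\prod_t\min\Big\{\frac32,\ g(t)\Big\},\qquad g(t)=1+\delta\,\frac{1-t^2}{|t|},$$

*where the product is over these further points.*

*Proof.* Call two points $a,b$ with $p=|a|\le q=|b|$ *balanced* if they have opposite signs and $\sigma(a,b)>3q/2$. This inequality rearranges to $q<p(2-3q^2)$, so a balanced pair satisfies

$$q<2p,\qquad q^2<\tfrac13,\qquad q-p<p(1-q^2). \tag{10}$$

We maintain a state that contains a point of modulus at most $\delta$. The state is either a single point $u$, with value $A(u)$, or a balanced pair, with value

$$\frac32\,\frac{\sqrt{A(a)A(b)\,pq}}{\sigma(a,b)}.$$

We start from $u_0$ and show that inserting $t$ multiplies the value by at most $\min\{3/2,g(t)\}$.

*Case 1: the state is $u$, and $t,u$ are not balanced.* Keep the point of smaller modulus. By (8), the factor is at most $\sigma(t,u)/\max(|t|,|u|)$. For equal signs this is at most $1$ by (7). For opposite signs it is at most $3/2$ by assumption, and at most $g(t)$ by (7).

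*Case 2: the state is $u$, and $t,u$ are balanced.* Pass to this pair. By (8), the factor is at most $3/2$. By (7), $3/2<\sigma(t,u)/|t|\le g(t)$.

*Case 3: the state is a pair, and $\tau=|t|\ge p$.* Keep the pair. The factor is $F=\sqrt{\sigma(t,a)\sigma(t,b)}/\tau$.

Suppose $t$ has the sign of $b$. Then $\sigma(t,b)\le\tau$. For $\tau\ge q$ this is (7), and for $\tau<q$ it follows from $\sigma(t,b)\le(q-p)/(1-q^2)\le p$. Applying (7) to $\sigma(t,a)$ gives $F^2\le\min\{2,g(t)\}$.

Suppose $t$ has the sign of $a$. Then (7) and $q\le2\delta$ give $F^2\le2g(t)-1\le g(t)^2$. Moreover,

$$\tau^2F^2=\frac{(\tau-p)(\tau+q)}{(1-p\tau)(1+q\tau)}\le\frac{\tau^2-p^2}{1-p^2\tau^2}\cdot\frac{\tau+q}{\tau+p}\le\frac32\tau^2.$$

*Case 4: the state is a pair, and $|t|<p$.* Pass to the single point $t$. Here $g(t)\ge5/3$ by (10), so we need only bound the factor by $3/2$. By symmetry assume $a=-p$ and $b=q$. Then

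$$\sigma(t,a)\sigma(t,b)=\frac{(p+t)(q-t)}{(1+pt)(1-qt)}\le\frac{(p+q)^2}{4(1-pq)}.$$

Bound $A'(t)$ by the geometric mean of the estimates (8) for $u=a$ and $u=b$. The factor is then at most

$$\frac{2\,\sigma(a,b)\sqrt{\sigma(t,a)\sigma(t,b)}}{3pq}\le\frac{(p+q)^2}{3pq}\cdot\frac1{(1+pq)\sqrt{1-pq}}\le\frac32.$$

The last step uses $(p+q)^2\le\frac92pq$ for $p\le q\le2p$, and $(1+y)^2(1-y)\ge1$ for $0\le y\le1/3$.

If the final state is a pair, its smaller label is at most $\sqrt{A(a)A(b)}$. This is at most $\frac23(p+q)/\sqrt{pq}\le\sqrt2$ times its value. ∎

**Theorem 2.** *For every input, every greedy run and every $N\ge1$,*

$$G_N\le2\sqrt2\,\Big(\frac32\Big)^NL_N.$$

*The same bound therefore holds with $d_N$ or $E_N$ in place of $L_N$.*

*Proof.* Take $s=0$. Lemma 2 with $u_0=t_M$ and $\delta=1$, together with (9), gives $r_{k_j}\le\sqrt2\,(3/2)^{N-j}$ for $j\le N$. Hence

$$\Sigma=\sum_{z\in S}r_z\le1+2\sqrt2\big((3/2)^N-1\big)\le2\sqrt2\,(3/2)^N,$$

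and Lemma 1 applies. ∎

By Theorem 1, this is sharp up to an absolute constant for all three benchmarks.

## 6 The Effect of Extra Terms

Applying Lemma 2 separately to the $K$ points of $Z$ would bound $\Psi(Z)$ by about $(3/2)^{KM}$. We need about $(3/2)^M$, so each inserted point may be charged only once in total. We will charge it to the points of $Z$ nearest to it, and pay for its effect on the others with the factors $\rho(y,z)$ in $\Psi(Z)$. This requires a bound that does not depend on the number of insertions. It is proved in the Appendix.

**Lemma 3.** *Suppose that at some moment a point $u_0$ has label $A_0$. At every later moment, some point $u$ satisfies $A(u)|u|\le11A_0|u_0|$.*

We continue with a fixed $z\in S$. For $0\le\eta\le1$, stop the process just before the first insertion of a point with $|t|<\eta$, or at the end if there is no such point. Let $R(\eta)$ be the smallest label at that moment, with $R(\eta)=1$ if nothing has been inserted. Then $R(1)=1$, and $r_z\le R(0)$ by (9). Put

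$$m_z=\sum_{x\in S}\big(1-\rho(x,z)^2\big)\ge1.$$

**Lemma 4.** *Let $0\le\eta'\le\eta\le1$ with $\eta>0$, and let $n$ be the number of $x\in S$ with $\eta'\le\rho(x,z)<\eta$. Then*

$$R(\eta')\le22\,\frac{\eta}{\eta'}\,R(\eta)\quad\text{if }\eta'>0, \tag{11}$$

$$R(\eta')\le Cm_z\Big(\frac32\Big)^nR(\eta). \tag{12}$$

*Proof.* Suppose the two stopping moments differ, and let $u_0$ be the first point with $|u_0|<\eta$. Every earlier point $u$ has $|u|>|u_0|$, and so $\sigma(u_0,u)\le2|u|$. By (8), the label of $u_0$ on insertion is at most $2R(\eta)$. This also holds if $u_0$ is the very first point.

All points inserted before the second stopping moment have modulus at least $\eta'$. So Lemma 3 gives (11), and Lemma 2 gives

$$R(\eta')\le2\sqrt2\,R(\eta)\prod_{|t|\ge\eta'}\min\Big\{\frac32,\ 1+\eta\,\frac{1-t^2}{|t|}\Big\}. \tag{13}$$

Both bounds are trivial if the stopping moments coincide.

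To prove (12), put $\delta=\eta/m_z$. If $\eta'\ge\delta$, then (11) suffices. Otherwise (11) gives $R(\delta)\le22m_zR(\eta)$, and we apply (13) with $\delta$ in place of $\eta$. The points with $|t|<\eta$ contribute at most $(3/2)^n$ to the product. The others contribute at most $\exp(\delta m_z/\eta)=e$. ∎

**Lemma 5.** *Every $Z\subset S$ with $|Z|=K$ satisfies $\Psi(Z)\le(C\nu^{3/2})^K(3/2)^M$.*

*Proof.* For $z\in Z$, let $\alpha_z\le\beta_z$ be the distances from $z$ to its nearest and second nearest neighbors in $Z$. A missing distance is set to $1$. Define

$$I_z=\{x\in S:\rho(x,z)<\alpha_z/2\},\qquad J_z=\{x\in S:2\alpha_z\le\rho(x,z)<\beta_z/2\}.$$

*Step 1: each point is charged at most once.* We claim that

$$\sum_{z\in Z}\Big(|I_z|+\frac12|J_z|\Big)\le M. \tag{14}$$

This follows from three observations.

- The sets $I_z$ are disjoint, by the triangle inequality.
- No $x$ lies in three sets $J_z$. Otherwise, take the one of the three centers $z$ that is farthest from $x$. The other two are within $2\rho(x,z)<\beta_z$ of $z$, contrary to the definition of $\beta_z$.
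- No $x$ lies in both some $I_y$ and some $J_z$. Otherwise $y\ne z$ and $\rho(x,y)<\rho(y,z)/2$, so $\frac12\rho(y,z)<\rho(x,z)<\frac32\rho(y,z)$. The left inequality gives $\rho(y,z)<\beta_z$, hence $\rho(y,z)=\alpha_z$. The right inequality then contradicts $\rho(x,z)\ge2\alpha_z$.

*Step 2: a bound for each $r_z$.* Fix $z$ and drop the subscripts on $\alpha,\beta,m,I,J$. We claim that

$$R(\alpha/2)\le C\sqrt{\frac m{\alpha\beta}}\,\Big(\frac32\Big)^{|J|/2}.$$

If $\beta\le4\alpha$, this follows from $R(\alpha/2)\le44/\alpha$, which is (11) with $\eta=1$. Otherwise (11) gives $R(\beta/2)\le44/\beta$ and $R(\alpha/2)\le88R(2\alpha)$. Between the radii $\beta/2$ and $2\alpha$ we take the geometric mean of (11) and (12):

$$R(2\alpha)\le C\sqrt{\frac{m\beta}{\alpha}}\,\Big(\frac32\Big)^{|J|/2}R(\beta/2).$$

These three bounds prove the claim. One more use of (12), between $\alpha/2$ and $0$, yields

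$$r_z\le\frac{Cm_z^{3/2}}{\sqrt{\alpha_z\beta_z}}\Big(\frac32\Big)^{|I_z|+|J_z|/2}. \tag{15}$$

*Step 3: multiplying the bounds.* Divide the $\log x$ axis into cells of length $1$. Let $n_z$ be the number of points of $Z$ in the cell of $z$. Two points in one cell have distance at most $\tanh\frac12<\frac12$, so

$$\prod_{y\in Z\setminus\{z\}}\rho(y,z)\le\alpha_z\beta_z\,2^{3-n_z}\le C\alpha_z\beta_z\,n_z^{-3}.$$

Combining this with (14) and (15), we obtain

$$\Psi(Z)=\prod_{z\in Z}\Big(r_z\prod_{y\in Z\setminus\{z\}}\rho(y,z)^{1/2}\Big)\le C^K\Big(\frac32\Big)^M\prod_{z\in Z}\Big(\frac{m_z}{n_z}\Big)^{3/2}.$$

Now $1-\rho(x,z)^2\le4e^{-|\log x-\log z|}$, and the numbers $1/n_z$ sum to $1$ over each occupied cell. Therefore

$$\sum_{z\in Z}\frac{m_z}{n_z}\le4\sum_{x\in S}\sum_{z\in Z}\frac{e^{-|\log x-\log z|}}{n_z}\le4M\Big(1+2\sum_{l\ge0}e^{-l}\Big)\le17M.$$

The arithmetic–geometric mean inequality gives $\prod_z(m_z/n_z)\le(17\nu)^K$, which completes the proof. ∎

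**Theorem 3.** *Let $N\ge1$, $s\ge0$ and $\nu=1+N/(s+1)$. For every input and every greedy run,*

$$G_{N+s}\le C\nu^{5/2}\Big(\frac32\Big)^\nu\min\big\{d_N,\ (s+1)^{1/4}L_N\big\}.$$

*In particular, for $0<\varepsilon\le1$,*

$$G_{\lceil(1+\varepsilon)N\rceil}\le C\varepsilon^{-5/2}\Big(\frac32\Big)^{1/\varepsilon}d_N.$$

*Proof.* There are $\binom MK\le(e\nu)^K$ sets $Z$. Lemma 5 gives $\Sigma^{1/K}\le C\nu^{5/2}(3/2)^\nu$, and Lemma 1 gives the first claim. For the second, $s=\lceil\varepsilon N\rceil$ implies $\nu\le1+1/\varepsilon$. ∎

Theorems 1 and 3 together prove (1).

### 6.1 Scope of the Bounds

*The trade-off fails for general kernels.* Let $\mathbf H$ be an $N\times N$ Hadamard matrix and let $\mathbf e_1,\dots,\mathbf e_{2N}$ be orthonormal. Consider the feature vectors

$$\mathbf f_j=2^{N+1-j}\mathbf e_j,\qquad \mathbf g_i=\mathbf e_{N+i}+\frac12\sum_jH_{ij}\mathbf f_j,\qquad 1\le i,j\le N.$$

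After $\mathbf f_1,\dots,\mathbf f_{j-1}$ are projected out, each $\mathbf g_i$ has squared norm at most $1+\|\mathbf f_j\|^2/3<\|\mathbf f_j\|^2$. Greedy selection of the largest residual therefore takes all the $\mathbf f_j$ first, and $G_{2N-1}=1$. However, $\mathbf f_j$ is at distance $2/\sqrt N$ from $\frac2N\sum_iH_{ij}\mathbf g_i$, so $d_N\le2/\sqrt N$. The ratio is unbounded although $\nu=2$.

*The factor $(s+1)^{1/4}$ cannot be dropped against $L_N$.* Take $2N$ points of weight $1$ that are far apart on the logarithmic axis, with $N$ a power of two. As the spacing grows, the Gram matrix tends to $\mathbf I$ and $G_{2N-1}\to1$. If $\mathbf H$ is the Sylvester–Hadamard matrix of order $2N$, then $\mathbf I-\mathbf H/\sqrt{2N}$ has rank $N$. So $L_N\le(2N)^{-1/4}+o(1)$.

*Exponential loss needs exponentially many bins.* Suppose $X$ lies in a logarithmically spaced grid of $B$ points. By the triangle inequality, any two nonzero distances have ratio at most $B-1$. Lemma 3 and (9) give $r_{k_j}\le11(B-1)$ for $j<M$, and Lemma 1 then gives $G_N\le11NB\,L_N$. So the exponential loss of Theorem 1 cannot occur with a density estimate of moderate resolution.

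## 7 Conclusion

At equal dimension, the greedy approximation of [1] can be improved by a factor of order $(3/2)^N$ on some distributions, and no feature map improves it by a larger order on any distribution. In terms of the weighted kernel error, this factor is $(9/4)^N$. Against projections, $s$ extra terms divide the exponent by $s+1$, so a fixed fraction of extra terms makes the rule optimal up to a constant on all inputs. We have not optimized the constant in Theorem 3, and the proof gives a large one. We do not know whether the factor $\nu^{5/2}$ can be removed for all $s$, as it can for $s=0$.

## Appendix: Proof of Lemma 3

Among $u_0$ and the points inserted after the given moment, we track the point closest to $0$ on each side. While all these points have the same sign, (7) and (8) show that neither the label nor the modulus of the closest one increases. The lemma holds during this phase.

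Once both signs occur, let the tracked points be $a=-p$ and $b=q$, where now $p,q>0$ are in either order. Put $\ell=p+q$ and

$$\Phi=\frac{pq}{\ell}\Big(\frac{qA(a)}{\ell}\Big)^{q/\ell}\Big(\frac{pA(b)}{\ell}\Big)^{p/\ell}.$$

Suppose the pair is first formed by inserting $b$; the other case is symmetric. By (8) and $\sigma(a,b)\le\ell$, both expressions in parentheses are at most the previous label of $a$. So initially $\Phi\le A_0|u_0|$.

We show that $\Phi e^{pq}$ never increases. By symmetry, let the inserted point be $t>0$.

*Case $t>q$.* The pair is unchanged, and $\Phi$ is multiplied by

$$\frac{\sigma(t,-p)^{q/\ell}\,\sigma(t,q)^{p/\ell}}{\sigma(t,0)}.$$

The function $u\mapsto\log\sigma(t,u)$ is concave on $(-1,t)$, because its second derivative is $-(t-u)^{-2}+t^2(1-tu)^{-2}<0$. Since $\frac q\ell(-p)+\frac p\ell q=0$, the factor is at most $1$.

*Case $t<q$.* The new pair is $(a,t)$. Put $\ell'=p+t$ and

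$$\xi=\frac{A(a)}{1+pt},\qquad \zeta=\frac{p\,\sigma(t,q)A(b)}{q\ell'}.$$

By (8), $tA'(a)/\ell'=\xi$ and $pA'(t)/\ell'\le\min\{\xi,\zeta\}$. Since $p/\ell'\ge p/\ell$, it follows that

$$\Phi'\le\frac{pt}{\ell'}\,\xi^{q/\ell}\zeta^{p/\ell}.$$

Let $y=p(q-t)/(q\ell')\in(0,1)$, so that $t\ell/(q\ell')=1-y$. The weighted arithmetic–geometric mean inequality gives

$$\frac{\Phi'}{\Phi}\le(1-y)\Big(\frac{\ell}{q(1+pt)}\Big)^{q/\ell}\Big(\frac{\ell\,\sigma(t,q)}{q\ell'}\Big)^{p/\ell}\le(1-y)\Big(\frac1{1+pt}+\frac y{1-qt}\Big).$$

By (7), $\sigma(t,q)\le q$ and $\sigma(t,-p)\ge t$. Hence

$$\frac1{1+pt}+\frac y{1-qt}=1+y+\frac{pt}{\ell'}\big(\sigma(t,q)-\sigma(t,-p)\big)\le1+y+p(q-t).$$

Thus $\Phi'/\Phi\le1+p(q-t)\le e^{pq-pt}$, as claimed.

Since $0<pq<1$, we have $\Phi\le eA_0|u_0|$ at all times. Finally,

$$\min\{pA(a),\,qA(b)\}\le\big(pA(a)\big)^{q/\ell}\big(qA(b)\big)^{p/\ell}=\Phi\,\Big(\frac\ell q\Big)^{2q/\ell}\Big(\frac\ell p\Big)^{2p/\ell}\le4\Phi,$$

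because binary entropy is at most $\log2$. As $4e<11$, the lemma follows. ∎
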